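\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{a}}
\newcommand{\B}{\mathbf{b}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\DeclareMathOperator{\supp}{supp}

\title{Envy-Freeability in Online House Allocation:\\ A Short Inductive Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online house allocation, each of $n$ agents needs one house, houses appear one by one, and a house that is left unassigned is lost. Teh, Cohen, Celine, Yu, and Wooldridge proved that one reassignment chain of at most $n$ agents per arrival suffices to maintain maximum utilitarian welfare, and hence to end with an envy-freeable allocation. We give a short proof of their theorem, for their algorithm and with ties allowed. The proof is an induction on the number of agents: once the agent who takes the new house is set aside, her old house is a new arrival for the others. It uses neither submodularity nor a decomposition into alternating paths and cycles. Separately, we show that for every $n\ge2$, a deterministic algorithm facing an adaptive adversary needs chains of length $n$ to guarantee envy-freeability, even with only $n$ houses. The previous lower bound was $\lceil n/2\rceil+1$.
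\end{abstract}

\section{Introduction}

When a flat falls vacant, a housing office may give it to a tenant who already has a home. That tenant's flat then falls vacant, and the office faces the same decision again with one tenant fewer to consider. The moves stop when a flat goes to someone on the waiting list or is given up.

The standard model for assigning one dwelling to each person is the \emph{house allocation problem}~\cite{HZ}. Teh et al.~\cite{Teh} recently formulated an online version. The agents are fixed, the houses arrive in sequence, and a house that nobody holds is discarded for good. The algorithm may answer each arrival with one \emph{chain} of moves as above. Its fairness goal is \emph{envy-freeability}: suitable payments should be able to remove all envy~\cite{HS}.

The central positive result of Teh et al.~\cite[Theorem~3.2]{Teh} is that these restrictions cost no welfare. Their algorithm always picks a welfare-maximizing allocation of the houses that are still available, staying as close as it can to the current allocation. They prove that it never regrets a discard and that each of its updates is a single chain. In this paper, we show that both facts follow from the recursion in our opening example.

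\subsection{Our Contributions}

\paragraph{Maintaining envy-freeability by induction.}
We prove the theorem of Teh et al.\ in full (Theorem~\ref{thm:main}) from one lemma. The lemma says that after an arrival, \emph{every} optimal allocation closest to the previous optimal allocation is at most one chain away from it (Lemma~\ref{lem:chain}). To prove it, we delete the agent who takes the new house and apply the same statement to the house she leaves. Since a chain cannot involve a discarded house, the safety of discarding needs no argument of its own. The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\paragraph{The exact cost of recourse.}
For deterministic algorithms against an adaptive adversary, Teh et al.\ place the chain length needed for envy-freeability between $\lceil n/2\rceil+1$ and $n$. We show that it equals $n$ for every $n\ge2$ (Theorem~\ref{thm:lower}). This result is not used in the proof of Theorem~\ref{thm:main}.

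\subsection{Related Work}

\paragraph{House allocation with subsidies.}
Envy-freeability and its characterization are due to Halpern and Shah~\cite{HS}, and Choo et al.~\cite{Choo} study minimum subsidies for offline house allocation. The online model, the algorithm, and the statement of Theorem~\ref{thm:main} come from Teh et al.~\cite{Teh}, who also prove results on subsidy minimization and predictions that we do not revisit.

Their proof of the theorem has two stages. The first shows that discarded houses stay useless, by proving that the optimal welfare is monotone and submodular in the set of houses, a property that goes back to Shapley~\cite{Shapley}. The second decomposes the symmetric difference of consecutive matchings and eliminates every component that misses the new house. Our lemma replaces both stages.

\paragraph{Optimal matchings after an arrival.}
It is classical that an optimal matching can be repaired along one path when a vertex is added, and we claim no novelty for this fact. It underlies the Hungarian method~\cite{Kuhn}, Mo's analysis of entry in assignment games~\cite{Mo}, and algorithms for online weighted matching~\cite{KP,KMV}. The shortest related proofs we know are those of Kawase and Yamaguchi~\cite[Lemma~2.6]{KY} and of W\"astlund~\cite[Lemma~3]{W26}, the latter for a variant of the nesting lemma of Buck et al.~\cite{BCR}. Both work with unique optima, split a symmetric difference into paths and cycles, and switch components in the two matchings.

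To apply that method here, one must check that each switch preserves the required number of assigned houses. One must then rule out components of positive, negative, and zero gain, using the two optimality assumptions and the tie-breaking rule. Our induction has no components and no switching. Its only tool is that an optimum remains an optimum when one agent is removed together with her house, and this covers the tie-breaking rule as well.

\paragraph{Recursions for matchings.}
That tool is the usual principle of optimality from dynamic programming. Deleting a vertex and continuing from its partner is also the step behind the cavity recursions for random matching problems~\cite{Aldous,W12}. The picture of a travelling vacancy is familiar from stable matching~\cite{BRR}.

\section{Preliminaries}\label{sec:prelim}

We use the model of Teh et al.~\cite{Teh}. There are agents $N=\{1,\dots,n\}$ and houses $h_1,\dots,h_m$, where $m\ge n$ is unknown to the algorithm. Round $t$ reveals $h_t$ and its utilities $u_i(h_t)\ge0$ for all $i\in N$. Let $H^t=\{h_1,\dots,h_t\}$, with $H^0$ empty. We write $S+h$ and $S-h$ for adding and removing one element. The symbol $\varnothing$ stands for ``no house'', with $u_i(\varnothing)=0$ and $S-\varnothing=S$.

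An \emph{allocation} for a set $I\subseteq N$ of agents and a set $S$ of houses is a vector $\A=(a_i)_{i\in I}$ with entries in $S\cup\{\varnothing\}$ in which no house occurs twice. It is \emph{complete} if no entry is $\varnothing$. We write $\supp(\A)$ for the set of houses it assigns and $\A_{-i}$ for its restriction to $I-i$.

\subsection{Recourse}

An online algorithm produces allocations $\A^0,\A^1,\dots,\A^m$, where $\A^t$ is an allocation for $(N,H^t)$. The houses in $D^t=H^t\setminus\supp(\A^t)$ are \emph{discarded} and may not be assigned later. The algorithm is \emph{valid} if $\A^m$ is complete on every input.

\begin{definition}[Chain update]
Let $h\notin\supp(\A)$. An allocation $\B$ arises from $\A$ by an \emph{$h$-chain} of length $\ell\ge1$ if there are distinct agents $i_1,\dots,i_\ell$ such that
\[
b_{i_1}=h,\qquad b_{i_r}=a_{i_{r-1}}\neq\varnothing\quad(2\le r\le\ell),
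\]
and $b_j=a_j$ for all other agents $j$. The former house of $i_\ell$, if she had one, is thus left unassigned.
\end{definition}

\begin{definition}[$k$-flexibility]
For $k\ge1$, an algorithm is \emph{$k$-flexible} if in every round either $\A^t=\A^{t-1}$, or $\A^t$ arises from $\A^{t-1}$ by an $h_t$-chain of length at most $k$. A \emph{$0$-flexible} algorithm is a $1$-flexible one that gives $h_t$ only to agents without a house.
\end{definition}

\subsection{Fairness Goal}

A complete allocation $\A$ for $N$ is \emph{envy-freeable} if there are subsidies $s_1,\dots,s_n\ge0$ with $u_i(a_i)+s_i\ge u_i(a_j)+s_j$ for all $i,j\in N$. We use the following characterization only to pass between welfare and envy-freeability. Its standard proof is recalled in Appendix~\ref{app:hs}.

\begin{proposition}[Halpern and Shah {\cite[Theorem~1]{HS}}]\label{prop:hs}
A complete allocation $\A$ is envy-freeable if and only if $\sum_i u_i(a_i)\ge\sum_i u_i(a_{\pi(i)})$ for every permutation $\pi$ of $N$.
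\end{proposition}

\subsection{Efficiency Concepts}

The \emph{welfare} of $\A$ is $W(\A)=\sum_i u_i(a_i)$. The \emph{distance} between two allocations for the same agents is $d(\A,\B)=|E(\A)\triangle E(\B)|$, where $E(\A)=\{(i,a_i):a_i\ne\varnothing\}$. We need just two properties of $d$. It is a sum over agents $i$ of terms depending only on $a_i$ and $b_i$, and it is zero only when $\A=\B$.

\begin{definition}[Optimal and closest allocations]
An allocation for $(I,S)$ is \emph{full} if it assigns exactly $\min\{|I|,|S|\}$ houses. It is \emph{optimal} if it is full and has maximum welfare among the full allocations for $(I,S)$. An \emph{optimum closest to $\A$} is an optimal allocation whose distance from $\A$ is minimum among the optimal allocations for $(I,S)$.
\end{definition}

\section{Envy-Freeability}\label{sec:ef}

Algorithm~\ref{alg:main} is the algorithm of Teh et al.\ in our notation. It optimizes over the houses that have not been discarded, and among the best allocations it prefers those nearest to the current one.

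\begin{algorithm}[ht]
\caption{The active max-weight chain algorithm of \cite{Teh}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with $\A^0=(\varnothing,\dots,\varnothing)$ and no discarded houses.
\FOR{$t=1,2,\dots$}
\STATE Let $\mathcal A_t$ consist of the full allocations for $(N,H^t)$ that use no house of $D^{t-1}$.
\STATE Pick $\A^t\in\mathcal A_t$ with maximum welfare and, subject to this, minimum distance from $\A^{t-1}$. Resolve any remaining tie by a fixed rule.
\STATE Set $D^t=H^t\setminus\supp(\A^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our lemma considers the same choice with \emph{all} houses available, and it allows any set of agents.

\begin{restatable}{lemma}{chainlemma}\label{lem:chain}
Let $\A$ be optimal for $(I,S)$, let $h\notin S$, and let $\B$ be an optimum for $(I,S+h)$ closest to $\A$. Then $\B=\A$, or $\B$ arises from $\A$ by an $h$-chain.
\end{restatable}

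The reason is that if agent $i$ takes $h$, the other agents go from an optimum for $S-a_i$ to a closest optimum for $S$. For them, the house $a_i$ has just arrived, so induction supplies the rest of the chain.

The lemma shows that a choice made among all houses would never use a discarded one. The restriction to $\mathcal A_t$ is therefore harmless, and the theorem follows.

\begin{restatable}[Teh et al.~\cite{Teh}]{theorem}{maintheorem}\label{thm:main}
Under any rule for the remaining ties, Algorithm~\ref{alg:main} is valid and $n$-flexible, and $\A^t$ is optimal for $(N,H^t)$ in every round. In particular, the final allocation has maximum welfare among all complete allocations and is envy-freeable. If the remaining ties are left to the Hungarian method, each update takes $O(n^3)$ arithmetic operations and comparisons.
\end{restatable}

\subsection{A Tight Recourse Lower Bound}

An algorithm that seeks only envy-freeability may choose which agents to house first, and one might hope that a good choice keeps all chains short. The next theorem rules this out for deterministic algorithms, strengthening \cite[Proposition~3.3]{Teh}.

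\begin{restatable}{theorem}{lowertheorem}\label{thm:lower}
Let $n\ge2$ and $k<n$. For every deterministic valid $k$-flexible algorithm, an adaptive adversary can produce an input with $m=n$ on which the final allocation is not envy-freeable.
\end{restatable}

The adversary maintains two groups of agents that differ in one member, one of them being the group currently housed. Their optimal allocations disagree on every common member. The last house then forces the algorithm to pass from one of these allocations to the other.

\section{Conclusion and Future Work}

One induction on the agents shows both that discarding is safe and that a single chain suffices. For deterministic algorithms against an adaptive adversary, the resulting chain length $n$ is also necessary for envy-freeability. A natural next question is how large a probability of envy-freeability a randomized $k$-flexible algorithm can guarantee against a non-adaptive adversary when $k<n$.

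\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{app:hs}

\begin{proof}[Proof of Proposition~\ref{prop:hs}, after \cite{HS}]
If subsidies remove all envy, sum $u_i(a_i)+s_i\ge u_i(a_{\pi(i)})+s_{\pi(i)}$ over $i$ to obtain the stated inequality. Conversely, give each arc $i\to j$ the weight $u_i(a_j)-u_i(a_i)$. The stated inequalities exclude cycles of positive weight. Hence the maximum weight $s_i$ of a walk starting at $i$ is finite, and it is non-negative because the empty walk is allowed. Prefixing the arc $i\to j$ to a best walk from $j$ gives $s_i\ge u_i(a_j)-u_i(a_i)+s_j$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:ef}}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:lemma}

\chainlemma*

\begin{proof}
\textbf{Deleting an agent.}
Let $\X$ be optimal for a pair $(I,T)$ and let $i\in I$. Replacing $\X_{-i}$ by any full allocation $\Y$ for $(I-i,T-x_i)$ keeps $\X$ full, and $\X_{-i}$ is itself such a $\Y$. Indeed, if $x_i$ is a house, both sets lose one element; if $x_i=\varnothing$, then $|T|<|I|$ and being full means assigning all of $T$ in both cases. Welfare and distance are sums over agents, so any improvement of $\X_{-i}$ would improve $\X$. Thus:
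\begin{quote}
$(\ast)$\quad $\X_{-i}$ is optimal for $(I-i,T-x_i)$. If $\X$ is an optimum closest to $\A$, then $\X_{-i}$ is an optimum closest to $\A_{-i}$.
\end{quote}

\noindent\textbf{Induction on $|I|$.}
Suppose first that $\B$ leaves $h$ unassigned, as it must when $I$ is empty. Since $\B$ is full, $|I|\le|S|$, so both $\A$ and $\B$ are full for both $S$ and $S+h$. The optimality of $\A$ gives $W(\A)\ge W(\B)$. Hence $\A$ is also optimal for $(I,S+h)$, and the closest optimum is $\B=\A$.

Otherwise, $b_i=h$ for some agent $i$. Let $g=a_i$. By $(\ast)$,
\[
\A_{-i}\text{ is optimal for }(I-i,\,S-g),\qquad
\B_{-i}\text{ is an optimum for }(I-i,\,S)\text{ closest to }\A_{-i}.
\]
If $g=\varnothing$, these two pairs coincide, so $\B_{-i}=\A_{-i}$. If $g$ is a house, the induction hypothesis with $g$ as the new house shows that $\B_{-i}$ equals $\A_{-i}$ or arises from it by a $g$-chain. In every case, agent $i$ followed by this chain, if there is one, is an $h$-chain from $\A$ to $\B$.
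\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\maintheorem*

\begin{proof}
\textbf{Welfare maximization and $n$-flexibility.}
The empty allocation $\A^0$ is optimal for $(N,H^0)$. Suppose that $\A^{t-1}$ is optimal for $(N,H^{t-1})$, and let $\B$ be an optimum for $(N,H^t)$ closest to $\A^{t-1}$. By Lemma~\ref{lem:chain}, $\B$ uses only $h_t$ and houses of $\A^{t-1}$, so $\B\in\mathcal A_t$.

The algorithm ranks $\mathcal A_t$ by welfare and then by distance, and $\B$ is best in this ranking even among all full allocations for $(N,H^t)$. So $\A^t$ ties with $\B$ on both criteria, which makes $\A^t$ an optimum for $(N,H^t)$ closest to $\A^{t-1}$. This completes the induction on $t$. Lemma~\ref{lem:chain}, now applied to $\A^t$, shows that $\A^t$ equals $\A^{t-1}$ or arises from it by an $h_t$-chain. The agents of a chain are distinct, so its length is at most $n$.

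\medskip\noindent\textbf{Validity and envy-freeability.}
No discarded house is reused, by the definition of $\mathcal A_t$. As $m\ge n$, the full allocations for $(N,H^m)$ are exactly the complete ones. So $\A^m$ is complete and has maximum welfare among complete allocations. Proposition~\ref{prop:hs} then shows that it is envy-freeable.

\medskip\noindent\textbf{Running time.}
This part is as in \cite{Teh}. The set $\mathcal A_t$ consists of the full allocations for $N$ and the at most $n+1$ houses in $\supp(\A^{t-1})+h_t$. They all have equally many edges, so minimizing the distance means keeping as many edges of $E(\A^{t-1})$ as possible. Give $(i,h)$ the weight $(u_i(h),1)$ if $h=a_i^{t-1}$ and $(u_i(h),0)$ otherwise. Order weights lexicographically, and pad the matrix to a square with entries $(0,0)$. The Hungarian method solves this assignment problem with $O(n^3)$ additions, subtractions, and comparisons~\cite{Kuhn,EK}.
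\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\lowertheorem*

\begin{proof}
The input will have exactly $n$ houses. By Proposition~\ref{prop:hs}, the final allocation is then envy-freeable only if it is optimal for $(N,H^n)$. A valid algorithm cannot discard any of the first $n$ houses, and a chain never leaves a housed agent without a house. So the sets $P_t$ of agents housed after round $t$ satisfy $|P_t|=t$ and $P_t\subset P_{t+1}$.

All utilities for $h_t$ will lie in $\{0,\,3^t,\,2\cdot3^t\}$. The earlier houses together contribute at most $\sum_{s=1}^{t-1}2\cdot3^s<3^t$ to the welfare, which gives the following rule.
\begin{quote}
$(\dagger)$\quad Let $|P|=t$, and let $j\in P$ value $h_t$ strictly more than every other member of $P$ does. Then the optimal allocations for $(P,H^t)$ are exactly those that give $h_t$ to $j$ and restrict to an optimal allocation for $(P-j,H^{t-1})$.
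\end{quote}

\noindent\textbf{The invariant.}
For $t=1,\dots,n-1$, the adversary maintains a set $Q_t$ of $t$ agents with $|P_t\cap Q_t|=t-1$, such that $(P_t,H^t)$ and $(Q_t,H^t)$ have unique optima $\mathbf p^t$ and $\mathbf q^t$, and these differ at every agent of $P_t\cap Q_t$. For $t=1$, let everyone value $h_1$ at $0$, and let $Q_1$ be any singleton other than $P_1$.

Suppose that the invariant holds for some $t\le n-2$. Let $x$ be the agent in $P_t\setminus Q_t$, and put $R=P_t\cup Q_t=Q_t+x$. Since $|R|=t+1<n$, some agent lies outside $R$. The adversary lets $h_{t+1}$ be worth $0$ to the agents in $Q_t$, $3^{t+1}$ to $x$, and $2\cdot3^{t+1}$ to all agents outside $R$. By $(\dagger)$:
\begin{itemize}
\item the unique optimum for $(R,H^{t+1})$ is $\mathbf q^t$ with $h_{t+1}$ given to $x$;
\item for each $z\notin R$, the unique optimum for $(P_t+z,H^{t+1})$ is $\mathbf p^t$ with $h_{t+1}$ given to $z$.
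\end{itemize}
The common agents of $R$ and $P_t+z$ are those of $P_t$. The two optima differ at $x$, who gets $h_{t+1}$ in only one of them, and they differ on $P_t\cap Q_t$ by the invariant. Now $P_{t+1}$ is either $R$ or $P_t+z$ for some $z\notin R$. In the first case take $Q_{t+1}=P_t+z$ for any $z\notin R$, and in the second take $Q_{t+1}=R$. The invariant then holds for $t+1$.

\medskip\noindent\textbf{The last house.}
Write $P_{n-1}=N-y$ and $Q_{n-1}=N-x$, where $x\ne y$. There are two cases.

\emph{Case 1: $\A^{n-1}$ differs from $\mathbf p^{n-1}$ on $N-y$.}
Let $h_n$ be worth $3^n$ to $y$ and $0$ to everyone else. By $(\dagger)$, the unique optimum is $\mathbf p^{n-1}$ with $h_n$ given to $y$. But $y$ has no house to pass on, so a chain that gives her $h_n$ changes nothing else. The algorithm cannot reach the optimum.

\emph{Case 2: $\A^{n-1}$ agrees with $\mathbf p^{n-1}$ on $N-y$.}
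Let $h_n$ be worth $3^n$ to $x$ and $0$ to everyone else. By $(\dagger)$, the unique optimum is $\mathbf q^{n-1}$ with $h_n$ given to $x$. It differs from $\A^{n-1}$ at $x$, who gets the new house, at $y$, who had none, and at every other agent, by the invariant. A $k$-flexible update changes at most $\max\{k,1\}<n$ entries, so again the algorithm cannot reach the optimum.
\end{proof}

\end{document}
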